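# Sharp Bounds on the Gradient Signal-to-Noise Ratio of a Meta-network for Training Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that weights training examples can be meta-learned from a validation loss, but its gradient is very noisy. Du, Zhao and Li (2026) bound its gradient signal-to-noise ratio (GSNR) by an expression of order at least $N^6$ in the batch size $N$, when the weights are bounded away from zero. We determine the optimal bound. Under a subset of their assumptions, $\mathrm{GSNR}\le rN$ for an explicit constant $r$, and equality can hold. If the weights share a distribution, the GSNR is governed by the effective batch size $B=1/\mathbb E\sum_i p_i^2$, where $p_i$ are the normalized weights, and we find the asymptotically exact worst case for every $r$ and $B/N$. We then treat informative features, which the earlier assumptions exclude, and prove $1+\mathrm{GSNR}\le(1+r)B$, where $r$ now measures how informative the features are. For i.i.d. batches we prove $1+\mathrm{GSNR}\le1/\mathbb E\sum_{i\ne j}p_i^2p_j^2$ without regularity conditions. These inequalities hold for every $N\ge2$ and have optimal constants. A lower bound of order $B$ shows when a larger batch restores the GSNR.

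## 1 Introduction

Training examples differ in usefulness, particularly when some are synthetic or come from a shifted distribution. Meta-learning for Training-data Selection (MTS) learns their usefulness from a validation set (Ren et al., 2018; Shu et al., 2019). A selection network with parameters $\phi$ gives example $i$ a weight $w_i>0$, and the main network, with parameters $\theta$, is trained on

$$
\mathcal L_{\rm train}(\theta,\phi)=\sum_{i=1}^N p_i\,\ell_i(\theta),\qquad p_i=\frac{w_i}{S},\qquad S=\sum_{i=1}^N w_i .
$$

The selection network descends the validation loss evaluated after one gradient step on $\mathcal L_{\rm train}$.

Du et al. (2026a) observed that the selection network has a much lower GSNR than the main network, and that larger batches help. Their main result, Theorem 3.6 of that paper, states

$$
\mathrm{GSNR}\le C_{\rm SNR}\,\frac{N^4\,\mathbb E[S^{-2}]}{G_{\rm gap}^2\,\mathbb E[S^{-4}\mathbf 1_{E_{\rm Lip}}]}. \tag{1}
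$$

Here $G_{\rm gap}$ is a root-mean-square gap in data quality, and $E_{\rm Lip}$ is an event shown to have positive probability. If $w_i\ge\delta>0$, then $\mathbb E[S^{-4}]\le(\delta N)^{-2}\mathbb E[S^{-2}]$. The right side of (1) is then at least $C_{\rm SNR}\delta^2N^6/G_{\rm gap}^2$, even if $E_{\rm Lip}$ always occurs. How large can the GSNR actually be?

The answer depends on how evenly the weight is spread over the batch. Define the *effective batch size*

$$
B:=\Big(\mathbb E\sum_i p_i^2\Big)^{-1}\in(1,N].
$$

This is the harmonic mean, over batches, of the statistic $(\sum_ip_i^2)^{-1}$ that Du et al. track empirically. The hypergradient is a ratio with denominator $S$, and uneven weights make $S$ fluctuate. A high GSNR requires the numerator to follow these fluctuations. We show that it cannot do so without acquiring noise of its own.

The paper makes four contributions.

- In the model of Du et al., we replace (1) by the attained bound $rN$. For identically distributed weights we give the asymptotically exact worst case in terms of $B$ (Theorem 3.2).
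- We prove a bound of order $B$, with optimal constant, for networks whose inputs predict data quality (Theorem 3.5).
- We prove a bound for all i.i.d. batches that depends only on the normalized weights, again with optimal constant (Theorem 3.6).
- We prove a lower bound of order $B$, quantify the batch size needed for strong selection, and handle the dependence created by the look-ahead step (Section 3.5).

## 2 Related Work

### 2.1 Learning Data Weights

Ren et al. (2018) learn example weights through a one-step look-ahead, and Shu et al. (2019) predict them with a network. Ivanova and Ablin (2023) show that warm-started bilevel reweighting can produce very sparse weights. Du et al. (2026a) prove a related collapse and connect it to the GSNR. Theirs is the closest work, and we use their formulation. Du et al. (2026b) extend the collapse theorem to sigmoid weights and study its effect on the discrimination of good and bad data. We know of no earlier improvement of (1).

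### 2.2 Gradient Signal-to-Noise Ratio

Liu et al. (2020) relate the GSNR to generalization. In importance-weighted variational inference, Rainforth et al. (2018), Daudel and Roueff (2024) and Daudel et al. (2026) derive asymptotic signal-to-noise rates for gradient estimators. We study a different estimator at a fixed sample size, and our upper bounds need no moments of the weights.

### 2.3 Self-normalization and Effective Sample Size

The statistic $(\sum_ip_i^2)^{-1}$ is a standard diagnostic in importance sampling (Kong, 1992). Its usual link to variance rests on approximations, which Elvira et al. (2018) examine. McLeish and O'Brien (1982) study $\mathbb E\sum_ip_i^2$, and Fuchs et al. (2001) express it through the Laplace transform of the weights. We apply that Laplace representation to the error of the hypergradient. We also use the decomposition of Hoeffding (1948), the Efron–Stein inequality, and the selection-bias argument of Russo and Zou (2016).

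## 3 The GSNR of the Selection Network

This section states the results. The appendices contain the proofs.

### 3.1 Notations and Problem Definition

Fix $\theta$, $\phi$ and $N\ge2$. Let $g_i=\nabla_\theta\ell_i$ and $h_i=\nabla_\phi w_i$, and let $\bar\gamma$ be the validation gradient. The *alignment* of example $i$ is $a_i=\bar\gamma^\top g_i$, and $\bar a=\sum_ip_ia_i$. By the chain rule (Du et al., 2026a, Lemma 3.1), the hypergradient is a constant negative multiple of

$$
\Delta=\frac1S\sum_i(a_i-\bar a)h_i=\frac1S\sum_i a_ik_i,\qquad k_i:=h_i-p_i\sum_jh_j. \tag{2}
$$

Note that $\sum_ik_i=0$. For a random vector, $\operatorname{Var}$ denotes the trace of its covariance. We assume throughout that $\mathbb E\|\Delta\|^2<\infty$, and set

$$
\mathrm{GSNR}=\frac{\|\mathbb E\Delta\|^2}{\operatorname{Var}(\Delta)},
$$

with value $0$ when $\mathbb E\Delta=0$. We write $w=(w_i)_i$ and $h=(h_i)_i$.

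Section 3.2 permits any $\bar\gamma$ compatible with its assumption. Later sections assume that the samples, including their alignments, are independent. This holds for independent training examples and deterministic $\bar\gamma$. If $\bar\gamma$ is random but independent of the training batch, averaging over it preserves $\mathbb E\Delta$ and cannot increase the variance. The upper bounds then apply with $a_i=(\mathbb E\bar\gamma)^\top g_i$. Corollary 3.9 treats the exact look-ahead.

### 3.2 Fixed Mean Alignments

We begin with the model in which (1) was derived.

**Assumption 3.1 (Fixed mean alignments).** The pairs $(w_i,h_i)$ are independent across $i$. There are constants $\mu_i\in\mathbb R$ and $\tau,r>0$ such that, almost surely,

$$
\mathbb E[a_i\mid w,h]=\mu_i,\qquad \tau\le\operatorname{Var}(h_i\mid w_i)<\infty,\qquad \|\mathbb E[h_i\mid w_i]\|^2\le r\tau .
$$

Assumptions C.1–C.3 of Du et al. (2026a) imply this with $r=\sqrt{M_h}/\tau_h$. In their notation, $M_h$ bounds the conditional fourth moment of $\|h_i\|$, and $\tau_h$ is the lower bound on the conditional variance of $h_i$. We do not need their dominant index, density, boundedness or negative-moment assumptions.

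**Theorem 3.2 (Optimal GSNR upper bound).** *Suppose Assumption 3.1 holds.*

1. *We have $\mathrm{GSNR}\le rN$.*
2. *If the weights are identically distributed, then*

$$
\mathrm{GSNR}\le B\,\psi_r(B/N),\qquad
\psi_r(\beta):=\begin{cases}1-\beta+r\beta,& r\ge1,\\[2pt] (1-\beta+\beta/r)^{-1},& r<1.\end{cases} \tag{3}
$$

3. *For every $r>0$, part 1 is attained at every even $N$. For every $r>0$ and $\beta\in(0,1]$, there are instances of part 2 with $N\to\infty$, $B/N\to\beta$ and $\mathrm{GSNR}/B\to\psi_r(\beta)$.*

The right side of (3) is at most both $rN$ and $\max(1,r)B$. When $B/N$ is small and $r$ is fixed, it is approximately $B$.

Neither $S$ nor $G_{\rm gap}$ appears. This agrees with the symmetries of (2): the GSNR is unchanged if the network output is multiplied by a positive constant, or if all alignments are rescaled together.

**Remark 3.3.** Assumption 3.1 says that $(w_i,h_i)$ does not help predict the mean of $a_i$. If the pairs $(w_i,h_i)$ are also identically distributed, the GSNR is exactly zero. Indeed, the law of $\mathbb E[\Delta\mid w,h]=\sum_i\mu_ik_i/S$ is then invariant under permutations of the $\mu_i$. Its average over all permutations vanishes because $\sum_ik_i=0$. For randomly drawn batches, a nonzero signal therefore requires a different model.

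### 3.3 Informative Features

Let $z_i$ be the input features of the selection network, so that $w_i$ and $h_i$ are functions of $z_i$.

**Assumption 3.4 (Gap-to-noise ratio).** The pairs $(z_i,a_i)$ are independent across $i$. The variables $\mu_i=\mathbb E[a_i\mid z_i]$ and $\sigma_i^2=\operatorname{Var}(a_i\mid z_i)$ are finite. For a constant $r>0$, almost surely,

$$
(\mu_i-\mu_j)^2\le r\sigma_i^2\qquad\text{for all }i,j.
$$

For example, if the predicted alignments lie in an interval of length $D$ and $\sigma_i\ge\sigma>0$, one can take $r=D^2/\sigma^2$. This constant depends on the features but not on the selection network.

**Theorem 3.5 (GSNR upper bound with informative features).** *Under Assumption 3.4, $\mathrm{GSNR}\le rN/4$. If the weights are identically distributed, then also*

$$
1+\mathrm{GSNR}\le(1+r)B. \tag{4}
$$

*For every $r>0$, neither $r/4$ nor $1+r$ can be lowered, even for i.i.d. samples. Moreover, for every $N\ge2$ and every weight distribution, some i.i.d. instance has $1+\mathrm{GSNR}\ge B/(1+4/r)$.*

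Du et al. identify weak features and low GSNR as two obstacles to MTS. The theorem links them. Weak features give a small $r$, which caps the GSNR of every network built on those features. Concentrated weights give a small $B$, which caps it even when $N$ is large.

### 3.4 Removing the Regularity Conditions

The preceding results assume some noise in $h_i$ or in $a_i$. For i.i.d. batches, sampling alone limits the GSNR.

**Theorem 3.6 (Distribution-free GSNR upper bound).** *If the triples $(w_i,h_i,a_i)$ are i.i.d., then*

$$
1+\mathrm{GSNR}\le\Big(\mathbb E\sum_{i\ne j}p_i^2p_j^2\Big)^{-1}\le N(N-1)\Big(\frac{B}{B-1}\Big)^2, \tag{5}
$$

*where the sum is over ordered pairs. The first inequality fails if its right side is multiplied by any constant smaller than $1$. For every $N\ge2$, there is an instance with $B=N$ and $\mathrm{GSNR}=N(N-1)/2$.*

Thus $\mathrm{GSNR}\le4N^2$ whenever $B\ge2$, for any data and any network. If $\mathbb E\sum_ip_i^4\le\frac12\mathbb E(\sum_ip_i^2)^2$, then (5) and Jensen's inequality give $1+\mathrm{GSNR}\le2B^2$. The last assertion of the theorem shows that a linear bound needs some noise assumption.

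### 3.5 What Lowers and Restores GSNR

An upper bound cannot show that a larger batch helps. The next result gives a converse. Let $u_i=h_i/w_i=\nabla_\phi\log w_i$. For a sigmoid output, $u_i$ is bounded whenever the gradient of the logit is.

**Theorem 3.7 (GSNR lower bound).** *Suppose the triples $(w_i,h_i,a_i)$ are independent, the $a_i$ lie in an interval of length $R_a>0$, and the $u_i$ lie in a set of diameter $R_u>0$. With $\rho=\|\mathbb E\Delta\|/(R_aR_u)$,*

$$
\mathrm{GSNR}\ge\rho^2B/4 .
$$

*If the weights are i.i.d. with finite second moment, then $B\ge N(\mathbb Ew_1)^2/(8\,\mathbb Ew_1^2)$.*

When Theorems 3.5 and 3.7 both apply, with $r$ bounded and $\rho$ bounded away from zero, we obtain $\mathrm{GSNR}=\Theta(B)$. Strong selection, however, forces $B$ to be small.

**Corollary 3.8 (The cost of selection).** *Suppose Assumption 3.4 holds with i.i.d. samples and integrable $a_1$. Suppose that, for some $s>0$, $\mathbb Ee^{\lambda(\mu_1-\mathbb E\mu_1)}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\mathbb R$. Let $G_{\rm sel}=\mathbb E\bar a-\mathbb Ea_1$ be the alignment gained by selection. Then*

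$$
1+\mathrm{GSNR}\le(1+r)N\exp\!\big(-G_{\rm sel}^2/(2s^2)\big).
$$

At fixed $r$, maintaining a given GSNR therefore requires a batch size exponential in $(G_{\rm sel}/s)^2$.

In the exact algorithm, the validation gradient is evaluated at $\theta-\eta\bar g$, where $\bar g=\sum_ip_ig_i$ and $\eta$ is the inner learning rate. This couples the alignments. For small $\eta$, the coupling changes only the constant in (4).

**Corollary 3.9 (Exact look-ahead).** *Let the training examples be i.i.d., with $\|g_i\|\le G_{\max}$ and $\|u_i\|\le U$. Let the validation batch be independent of them, with a $\Lambda$-Lipschitz mean gradient $\gamma(\cdot)$. Suppose Assumption 3.4 holds for the alignments $\gamma(\theta-\eta\mathbb E\bar g)^\top g_i$. Let $\Delta$ be computed with the exact look-ahead, and suppose*

$$
\varepsilon:=\frac{2\eta\Lambda G_{\max}^2U}{\|\mathbb E\Delta\|}<(1+r)^{-1/2}.
$$

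*Then $1+\mathrm{GSNR}\le B\big((1+r)^{-1/2}-\varepsilon\big)^{-2}$.*

## 4 Conclusion

The optimal GSNR bound in the model of Du et al. is linear in the batch size. With a common weight distribution, it is of the order of the effective batch size, and this remains true for informative features. Without a noise assumption, i.i.d. batches obey an explicit quadratic bound.

Like (1), these results concern a fixed pair $(\theta,\phi)$ and independent training examples. They do not cover sampling without replacement or features computed from other members of the training batch, and they make no claim about final test accuracy.

## Appendix A: Common Notation and Lemmas

### A.1 The GSNR as an Approximation Error

**Lemma A.1.** *We have*

$$
\frac1{1+\mathrm{GSNR}}=\min_{\kappa\in\mathbb R,\ \|e\|=1}\mathbb E\|\kappa\Delta-e\|^2 .
$$

*If $\mathbb E\Delta\ne0$, the minimum is attained with $0<\kappa\le1/\|\mathbb E\Delta\|$.*

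*Proof.* The objective is $\kappa^2\mathbb E\|\Delta\|^2-2\kappa e^\top\mathbb E\Delta+1$. If $\mathbb E\Delta=0$, its minimum is $1$. Otherwise it is minimized at $e=\mathbb E\Delta/\|\mathbb E\Delta\|$ and $\kappa=\|\mathbb E\Delta\|/\mathbb E\|\Delta\|^2$, with value $\operatorname{Var}(\Delta)/\mathbb E\|\Delta\|^2$. ∎

The upper bounds are trivial when $\mathbb E\Delta=0$, so Appendices B–D assume $\mathbb E\Delta\ne0$. Multiplying every $h_i$ by $\kappa>0$ multiplies $\Delta$ by $\kappa$ and preserves the GSNR, $r$ and the weights. We may therefore assume there that, for a unit vector $e$,

$$
\mathbb E\|\Delta-e\|^2=\frac1{1+\mathrm{GSNR}}. \tag{6}
$$

We write $\Phi=S\Delta$ for the numerator in (2).

### A.2 Removing the Denominator

For $t>0$, define $L(t)=\mathbb Ee^{-tS}$ and the tilted expectation $\mathbb E_tX=\mathbb E[Xe^{-tS}]/L(t)$. The Gamma integral and Tonelli's theorem give, for $X\ge0$ and integers $k\ge1$,

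$$
\mathbb E\frac X{S^k}=\frac1{(k-1)!}\int_0^\infty t^{k-1}L(t)\,\mathbb E_tX\,dt. \tag{7}
$$

Since $e^{-tS}=\prod_ie^{-tw_i}$, tilting preserves independence and identical distributions. It also preserves conditional laws given any $\sigma$-field that contains $w$. Since $S^ke^{-tS}$ is bounded, the weights have all moments under $\mathbb E_t$, and $\mathbb E_t\|\Phi\|^2<\infty$.

When the weights are i.i.d., put $m=\mathbb E_tw_1$, $v=\mathbb E_tw_1^2$ and $d\nu=tL(t)\,dt$. Apply (7) with $k=2$ to $\sum_iw_i^2$, to $\sum_{i\ne j}w_iw_j$ and to $\|\Phi-Se\|^2$. This gives

$$
\int Nv\,d\nu=\frac1B,\qquad \int N(N-1)m^2\,d\nu=1-\frac1B,\qquad \int\mathbb E_t\|\Phi-Se\|^2d\nu=\frac1{1+\mathrm{GSNR}}. \tag{8}
$$

### A.3 A Test Variable

For i.i.d. weights and $c\ge1$, let $T=S-(N-c)m$. Then

$$
\mathbb E_t[TS]=N(v-m^2)+cNm^2,\qquad \mathbb E_tT^2=N(v-m^2)+c^2m^2. \tag{9}
$$

**Lemma A.2.** *Let $\mathcal F$ be a $\sigma$-field containing $w$. Put $\Phi_0=\mathbb E[\Phi\mid\mathcal F]$ and $n=(\mathbb E_t\operatorname{Var}(\Phi\mid\mathcal F))^{1/2}$. If $\|\mathbb E_t[T\Phi_0]\|\le Jn$ for some $J\ge0$, then*

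$$
\mathbb E_t[TS]\le(\mathbb E_tT^2+J^2)^{1/2}\,(\mathbb E_t\|\Phi-Se\|^2)^{1/2}.
$$

*Proof.* Let $d=(\mathbb E_t\|\Phi_0-Se\|^2)^{1/2}$, so that $\mathbb E_t\|\Phi-Se\|^2=d^2+n^2$. Then

$$
\mathbb E_t[TS]=e^\top\mathbb E_t[T(Se-\Phi_0)]+e^\top\mathbb E_t[T\Phi_0]\le(\mathbb E_tT^2)^{1/2}d+Jn .
$$

Apply Cauchy–Schwarz in $\mathbb R^2$. ∎

## Appendix B: Theorem 3.2 on Fixed Mean Alignments

We prove parts 1 and 2 here. Part 3 is proved in Appendix E.1.

**Step 1: Reduction and part 1.** Replacing $\Delta$ by $\mathbb E[\Delta\mid w,h]$ cannot decrease the GSNR, so assume $a_i=\mu_i$. A common shift of the $\mu_i$ leaves (2) unchanged, so assume $\sum_i\mu_i=0$. Then normalize as in (6).

Take $\mathcal F=\sigma(w)$. Write $b_i(w_i)=\mathbb E[h_i\mid w_i]$ and $\bar\mu=\sum_ip_i\mu_i$. The $h_i$ are independent given $w$, so

$$
\Phi_0=\sum_i(\mu_i-\bar\mu)b_i(w_i),\qquad
\operatorname{Var}(\Phi\mid w)\ge\tau\sum_i(\mu_i-\bar\mu)^2\ge\tau\sum_i\mu_i^2. \tag{10}
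$$

Since $\|b_i\|^2\le r\tau$, Cauchy–Schwarz gives $\|\Phi_0\|^2\le rN\operatorname{Var}(\Phi\mid w)$. Hence

$$
\|\mathbb E\Delta\|^2\le\mathbb E\|\Phi_0/S\|^2\le rN\,\mathbb E\operatorname{Var}(\Delta\mid w)\le rN\operatorname{Var}(\Delta).
$$

**Step 2: The correlation of $T$ and $\Phi_0$.** Now let the weights be identically distributed. Write

$$
\Phi_0=\sum_i\sum_{j\ne i}(\mu_i-\mu_j)\,p_j\,b_i(w_i).
$$

By symmetry, $\mathbb E_t[Tp_jb_i(w_i)]$ is the same for all $j\ne i$. Also, $\sum_{j\ne i}p_j=1-p_i$ and $\sum_{j\ne i}(\mu_i-\mu_j)=N\mu_i$. Therefore

$$
\mathbb E_t[T\Phi_0]=\frac N{N-1}\sum_i\mu_i\,\mathbb E_t[T(1-p_i)b_i(w_i)].
$$

The definition of $T$ gives

$$
T(1-p_i)=\big[S-w_i-(N-1)m\big]+m\big[(c-1)(1-p_i)+(N-1)p_i\big].
$$

The first term is centered and independent of $w_i$, so it contributes nothing. The second is nonnegative. Its mean is $cm(N-1)/N$, because $\mathbb E_tp_i=1/N$. Using (10), we obtain

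$$
\|\mathbb E_t[T\Phi_0]\|\le cm\sqrt{r\tau}\sum_i|\mu_i|\le cm\sqrt{rN}\;n .
$$

**Step 3: Integration over $t$.** By (8),

$$
V:=\int N(v-m^2)\,d\nu=\frac{N/B-1}{N-1},\qquad W:=\int Nm^2\,d\nu=\frac{1-1/B}{N-1}.
$$

These satisfy $V+W=1/B$, $V+NW=1$ and $1/B-1/N\le V<1$. Apply Lemma A.2 with $J=cm\sqrt{rN}$, integrate, and use Cauchy–Schwarz in $L^2(\nu)$. By (8) and (9),

$$
1+\mathrm{GSNR}\le\frac{V+c^2(r+1/N)W}{(V+cW)^2}\qquad\text{for all }c\ge1. \tag{11}
$$

**Step 4: The choice of $c$.** Let $\beta=B/N$. Taking $c=1$ gives

$$
\mathrm{GSNR}\le(B-1)(1-\beta)+\frac{rB(B-1)}{N-1}\le B(1-\beta+r\beta)-(1-\beta). \tag{12}
$$

This proves (3) for $r\ge1$.

If $r\le1-1/N$, take $c=(r+1/N)^{-1}$. Then (11) becomes

$$
\frac1{1+\mathrm{GSNR}}\ge V+cW=V+\frac{1-V}{1+rN}.
$$

Rearranging gives

$$
1+\frac1{\mathrm{GSNR}}\ge\frac{1+1/(rN)}{1-V}\ge1+\frac1{rN}+V\ge1+\frac{1-\beta+\beta/r}B,
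$$

which is (3).

Finally, let $1-1/N<r<1$. Then $rN>1$, and

$$
B\big[1-\beta+r\beta-\psi_r(\beta)\big]=\frac{B\beta(1-\beta)(1-r)^2}{r(1-\beta+\beta/r)}\le\frac{1-\beta}{rN}\le1-\beta .
$$

So (12) implies (3) in this case too. ∎

## Appendix C: Theorem 3.5 on Informative Features

We prove the upper bounds here. Optimality is proved in Appendix E.2. Take $\mathcal F=\sigma(z_1,\dots,z_N)$. By (2) and conditional independence,

$$
\Phi_0=\sum_i\mu_ik_i,\qquad \operatorname{Var}(\Phi\mid\mathcal F)=\sum_i\sigma_i^2\|k_i\|^2 .
$$

**Step 1: The bound $rN/4$.** Let $\mu_*$ be the midpoint of $\min_j\mu_j$ and $\max_j\mu_j$. Then

$$
2|\mu_i-\mu_*|\le\max_j|\mu_i-\mu_j|\le\sqrt r\,\sigma_i .
$$

Since $\sum_ik_i=0$, we have $\Phi_0=\sum_i(\mu_i-\mu_*)k_i$. Cauchy–Schwarz gives $\|\Phi_0\|^2\le(rN/4)\operatorname{Var}(\Phi\mid\mathcal F)$. Divide by $S^2$ and take expectations, as in Step 1 of Appendix B.

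**Step 2: Removing one example.** Define

$$
\bar\mu=\sum_jp_j\mu_j,\qquad \bar\mu^{(i)}=\frac{\sum_{j\ne i}w_j\mu_j}{S-w_i},\qquad \Phi_0^{(i)}=\sum_{j\ne i}(\mu_j-\bar\mu^{(i)})h_j .
$$

The last two quantities do not depend on example $i$. Substitute $\bar\mu=\bar\mu^{(i)}+p_i(\mu_i-\bar\mu^{(i)})$ into $\Phi_0=\sum_j(\mu_j-\bar\mu)h_j$. This gives

$$
D_i:=\Phi_0-\Phi_0^{(i)}=(\mu_i-\bar\mu^{(i)})k_i. \tag{13}
$$

Since $\bar\mu^{(i)}$ is a convex combination of the other $\mu_j$, Assumption 3.4 gives $\|D_i\|^2\le r\sigma_i^2\|k_i\|^2$. Moreover, $(1-p_i)D_i=(\mu_i-\bar\mu)k_i$. Summing over $i$,

$$
\sum_i\mathbb E_t\|D_i\|^2\le rn^2,\qquad \sum_i(1-p_i)D_i=\Phi_0. \tag{14}
$$

In particular, $D_i$ and $\Phi_0^{(i)}$ are square integrable under $\mathbb E_t$.

**Step 3: The correlation of $T$ and $\Phi_0$.** Let the weights be identically distributed and take $c=1$, so that $T=\sum_i(w_i-m)+m$. Independence gives $\mathbb E_t[(w_i-m)\Phi_0^{(i)}]=0$. Together with (14), this yields

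$$
\mathbb E_t[T\Phi_0]=\sum_i\mathbb E_t\big[\big(w_i-m+m(1-p_i)\big)D_i\big]=\sum_i\mathbb E_t[p_i(S-m)D_i].
$$

Because $1/N\le\sum_ip_i^2\le1$ and $\mathbb E_tS=Nm$,

$$
\sum_i\mathbb E_t[p_i^2(S-m)^2]=Nv-2m\,\mathbb E_t\Big[S\sum_ip_i^2\Big]+m^2\,\mathbb E_t\sum_ip_i^2\le Nv-m^2 .
$$

Cauchy–Schwarz and (14) now give $\|\mathbb E_t[T\Phi_0]\|\le\sqrt{rNv}\;n$.

**Step 4: Integration over $t$.** By (9), $\mathbb E_t[TS]=Nv$ and $\mathbb E_tT^2\le Nv$. Lemma A.2 with $J=\sqrt{rNv}$ gives

$$
\mathbb E_t\|\Phi-Se\|^2\ge\frac{Nv}{1+r}.
$$

Integrating against $\nu$ and using (8) proves (4). ∎

## Appendix D: Theorem 3.6 on Arbitrary I.I.D. Batches

### D.1 A Lemma

**Lemma D.1.** *Let $Z_i=(w_i,h_i,a_i)$ be i.i.d., with $h_i$ scalar and $v=\mathbb Ew_1^2<\infty$. Then $q:=S^2(\Delta-1)$ satisfies $\mathbb Eq^2\ge N(N-1)v^2$.*

*Proof.* Assume first that $Z_i$ is bounded.

**Step 1: A pairwise expansion.** Put $\zeta=ah-w$ and $\chi=wa$, so that $\chi h-\zeta w=w^2$. By (2),

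$$
S^2\Delta=\sum_{i<j}(a_i-a_j)(w_jh_i-w_ih_j).
$$

Subtracting $S^2$ gives

$$
q=\sum_{i<j}K(Z_i,Z_j)-\sum_iw_i^2,\qquad K(Z,Z')=\zeta w'+w\zeta'-\chi h'-h\chi'.
$$

Let $\bar K=\mathbb EK(Z_1,Z_2)$. Let $\tilde K$ be the same kernel with $\zeta,w,\chi,h$ replaced by their centered versions $\tilde\zeta,\tilde w,\tilde\chi,\tilde h$. Expanding around the means writes $q$ as the sum of a constant, centered functions of single samples, and $\sum_{i<j}\tilde K(Z_i,Z_j)$. These terms are pairwise orthogonal. Hence

$$
\mathbb Eq^2\ge\Big(\binom N2\bar K-Nv\Big)^2+\binom N2\,\mathbb E\tilde K(Z_1,Z_2)^2. \tag{15}
$$

If $\bar K\le0$, the first term is at least $N^2v^2$, and we are done.

**Step 2: Counting positive eigenvalues.** Suppose $\bar K>0$. The integral operator with kernel $-\tilde K$, acting on $L^2$ of the law of $Z_1$, is self-adjoint and has finite rank. Its trace is

$$
2\operatorname{Cov}(\chi,h)-2\operatorname{Cov}(\zeta,w)=2v+\bar K\ge2v .
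$$

Its quadratic form vanishes on the orthogonal complement of $\{\tilde w,\tilde h\}$, which has codimension at most two. It therefore has at most two positive eigenvalues. Their sum is at least $2v$, so the sum of their squares is at least $2v^2$.

The sum of all squared eigenvalues equals $\mathbb E\tilde K(Z_1,Z_2)^2$. Thus the second term in (15) is at least $N(N-1)v^2$.

**Step 3: Removing boundedness.** Conditioned on the event $\{\|Z_i\|\le R\text{ for all }i\}$, the samples are bounded and i.i.d. Apply the bounded case and let $R\to\infty$. The probability of the event tends to $1$, and monotone convergence gives the claim. ∎

### D.2 The Upper Bounds in Theorem 3.6

Apply Lemma D.1 under $\mathbb E_t$ to the triples $(w_i,e^\top h_i,a_i)$. We obtain

$$
\mathbb E_t\big[S^4(e^\top\Delta-1)^2\big]\ge N(N-1)v^2=\mathbb E_t\sum_{i\ne j}w_i^2w_j^2 .
$$

By (6), and by (7) with $k=4$,

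$$
\frac1{1+\mathrm{GSNR}}\ge\mathbb E(e^\top\Delta-1)^2\ge\mathbb E\sum_{i\ne j}p_i^2p_j^2 .
$$

Cauchy–Schwarz bounds the last expression below by

$$
\frac{(\mathbb E\sum_{i\ne j}p_ip_j)^2}{N(N-1)}=\frac{(1-1/B)^2}{N(N-1)}.
$$

This proves (5). Optimality is proved in Appendix E.3. ∎

## Appendix E: Optimality of the Bounds

All examples have scalar $h_i$. The variables $\xi_i,\xi_i'$ are independent uniform signs, independent of the other random choices. For a fixed, finitely supported law of positive weights, the law of large numbers and bounded convergence give

$$
B/N\to(\mathbb Ew)^2/\mathbb Ew^2, \tag{16}
$$

where unindexed variables in this appendix refer to a single sample.

### E.1 Theorem 3.2

Let $N$ be even, and let $a_i=\mu_i\in\{-1,1\}$ with $\sum_i\mu_i=0$. Let the weights be i.i.d., equal to $1$ with probability $\beta$ and to $\delta\in(0,1)$ otherwise. Set

$$
h_i=\mu_if(w_i)+\xi_i/\sqrt r,\qquad f(1)=1,\qquad f(\delta)=y:=\min(1,1/r).
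$$

Assumption 3.1 holds with $\tau=1/r$. If $\beta=1$, then $\Delta=1+\sum_i\mu_i\xi_i/(N\sqrt r)$, and $\mathrm{GSNR}=rN$ exactly.

For general $\beta$, put $C=\mathbb Ef(w)/\mathbb Ew$. Then

$$
\Delta-C=\frac1S\sum_i\Big(f(w_i)-Cw_i+\frac{\mu_i\xi_i}{\sqrt r}\Big)-\frac{(\sum_i\mu_iw_i)(\sum_ih_i)}{S^2}.
$$

Each of the three sums has mean zero and bounded independent terms, so its $L^4$ norm is $O(\sqrt N)$. The same holds for $S-N\mathbb Ew$, and $S\ge\delta N$. Replacing $S$ by $N\mathbb Ew$ in the first term and dropping the second therefore changes $\Delta$ by $O(1/N)$ in $L^2$. Consequently,

$$
\frac{\mathrm{GSNR}}N\xrightarrow[N\to\infty]{}\frac{(\mathbb Ef(w))^2}{\mathbb E(f(w)-Cw)^2+1/r}
\xrightarrow[\delta\to0]{}\frac{(\beta+(1-\beta)y)^2}{(1-\beta)y^2/\beta+1/r}=\beta\psi_r(\beta).
$$

By (16), $B/N\to\beta$ under the same limits. A diagonal sequence proves part 3. ∎

The ties among the $\mu_i$ are inessential. At fixed $N$, an arbitrarily small increase of $a_1$ creates a unique dominant index and changes the GSNR arbitrarily little.

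### E.2 Theorem 3.5

**Step 1: An example for every weight distribution.** Take $z_i=(w_i,\xi_i)$, $h_i=w_i\xi_i$ and $a_i=\xi_i+2\xi_i'/\sqrt r$. Assumption 3.4 holds. With $\bar\xi=\sum_ip_i\xi_i$,

$$
\Delta=1-\bar\xi^2+\frac2{\sqrt r}\sum_ip_i\xi_i'(\xi_i-\bar\xi).
$$

We have $\mathbb E\bar\xi^4\le\mathbb E\bar\xi^2=1/B$. Also, since $(\sum_ip_i^2)^2\le\sum_ip_i^3$,

$$
\sum_ip_i^2\,\mathbb E[(\xi_i-\bar\xi)^2\mid w_1,\dots,w_N]=\sum_ip_i^2-2\sum_ip_i^3+\Big(\sum_ip_i^2\Big)^2\le\sum_ip_i^2 .
$$

Hence $\mathbb E(\Delta-1)^2\le(1+4/r)/B$. Lemma A.1 gives $1+\mathrm{GSNR}\ge B/(1+4/r)$.

**Step 2: The large-batch limit.** Fix a finitely supported law of $(w,u,a)$ with $w>0$, and set $h=wu$. Define

$$
a_*=\frac{\mathbb E[wa]}{\mathbb Ew},\qquad u_*=\frac{\mathbb E[wu]}{\mathbb Ew},\qquad C=\frac{\mathbb E[w(a-a_*)(u-u_*)]}{\mathbb Ew}.
$$

The statistic $\Delta$ is a smooth function of the sample means of $w,wa,wu,wau$. These means lie in a compact convex set on which the denominator is positive. Taylor's theorem gives

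$$
\Delta=C+\frac1{N\mathbb Ew}\sum_iw_i\big[(a_i-a_*)(u_i-u_*)-C\big]+O_{L^2}(1/N).
$$

Together with (16), this shows that

$$
\frac{\mathrm{GSNR}}B\to\frac{C^2\,\mathbb Ew^2}{\mathbb E\big[w^2((a-a_*)(u-u_*)-C)^2\big]} \tag{17}
$$

whenever the denominator is positive. For the example of Step 1 with $w\equiv1$, we have $B=N$ and the limit is $r/4$. So that constant is optimal.

**Step 3: The constant $1+r$.** Fix $s,\delta\in(0,1)$, and put $x=1-s$ and $C_0=s(1-s)$. Use two types of example:

- With probability $1-\delta^3$, let $w=1$ and $u=\mu\sim\mathrm{Bernoulli}(s)$.
- With probability $\delta^3$, let $w=\delta^{-2}$, $\mu=1$ and $u=s+C_0x/(x^2+1/r)$.

Set $z=(w,\mu)$ and $a=\mu+\xi/\sqrt r$. Assumption 3.4 holds.

The second type contributes $\delta$ to $\mathbb Ew$ and $1/\delta$ to $\mathbb Ew^2$. As $\delta\to0$, we therefore have $a_*,u_*\to s$ and $C\to C_0$, while the second type dominates both expectations in (17). The limit in (17) tends to

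$$
\Big(\mathbb E\Big[\frac{x(x+\xi/\sqrt r)}{x^2+1/r}-1\Big]^2\Big)^{-1}=1+rx^2 .
$$

Letting $s\to0$ gives $1+r$. ∎

### E.3 Theorem 3.6

**Step 1: Quadratic growth.** Take $w_i=1$ and $a_i=h_i=\xi_i$. Then $\Delta=1-\bar\xi^2$ has mean $(N-1)/N$ and variance $2(N-1)/N^3$. Its GSNR is $N(N-1)/2$.

**Step 2: The constant in (5).** Fix $x>1$ and $\delta\in(0,1)$. Let $h=wa$, and use two types of example:

- With probability $1-\delta/N$, the example is *light*: $w=1/N$ and $a$ is a uniform sign.
- Otherwise it is *heavy*: $a$ is uniform on $\{x,x+\sqrt2\}$ and $w=a^2-1$.

Here $\Delta$ is the weighted variance of the $a_i$, so it is bounded uniformly in $N$ and $\delta$. The variable $Q=\sum_{i\ne j}p_i^2p_j^2$ is bounded by $1$.

Let $N\to\infty$. The light examples' contribution to $(\sum w_i,\sum w_ia_i,\sum w_ia_i^2,\sum w_i^2)$ converges in probability to $(1,0,1,0)$. The number of heavy examples converges in law to $\mathrm{Poisson}(\delta)$. By boundedness, $\mathbb E(\Delta-1)^2$ and $\mathbb EQ$ converge to their values in this limiting model. There, with sums over heavy examples only,

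$$
S^2(\Delta-1)=\Big(1+\sum_iw_i\Big)\sum_iw_i^2-\Big(\sum_iw_ia_i\Big)^2=\sum_{i<j}w_iw_j\big[(a_i-a_j)^2-2\big].
$$

With at most one heavy example, $(\Delta-1)^2=Q=0$. With exactly two,

$$
(\Delta-1)^2=4p_1^2p_2^2\,\mathbf 1\{a_1=a_2\},\qquad Q=2p_1^2p_2^2 .
$$

Three or more occur with probability $O(\delta^3)$. Hence, as $\delta\to0$,

$$
\frac{\mathbb E(\Delta-1)^2}{\mathbb EQ}\to\frac{2\,\mathbb E[p_1^2p_2^2\mathbf 1\{a_1=a_2\}]}{\mathbb E[p_1^2p_2^2]},
$$

where the expectations on the right are conditional on exactly two heavy examples. As $x\to\infty$, both $p_1$ and $p_2$ tend to $1/2$, so this ratio tends to $1$.

By Lemma A.1, $(1+\mathrm{GSNR})\,\mathbb EQ\ge\mathbb EQ/\mathbb E(\Delta-1)^2$. The right side can be made arbitrarily close to $1$, which proves optimality. ∎

## Appendix F: The Lower Bound and the Corollaries

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1, applied to each coordinate). Let $X$ be a square-integrable function of independent samples, and let $X^{(i)}$ be square integrable and not depend on sample $i$. Then $\operatorname{Var}(X)\le\sum_i\mathbb E\|X-X^{(i)}\|^2$. Below, the superscript $(i)$ means that a statistic is computed without example $i$.

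### F.1 Proof of Theorem 3.7

Let $\bar u=\sum_jp_ju_j$, so that $k_i=w_i(u_i-\bar u)$. The algebraic identity (13), with $a$ in place of $\mu$, gives

$$
\Delta-\Delta^{(i)}=p_i\big[(a_i-\bar a^{(i)})(u_i-\bar u)-\Delta^{(i)}\big].
$$

Since $\Delta^{(i)}$ is a weighted covariance of $a$ and $u$, both terms in brackets have norm at most $R_aR_u$. Efron–Stein gives $\operatorname{Var}(\Delta)\le4R_a^2R_u^2/B$, which is the first claim.

For the second, split according to whether $S\ge\mathbb ES/2$ and use Chebyshev's inequality:

$$
\frac1B\le\frac{4N\mathbb Ew_1^2}{(\mathbb ES)^2}+\mathbb P(S<\mathbb ES/2)\le\frac{8\,\mathbb Ew_1^2}{N(\mathbb Ew_1)^2}.\qquad∎
$$

### F.2 Proof of Corollary 3.8

This is the entropy argument of Russo and Zou (2016). Center the $\mu_i$, so that $G_{\rm sel}=\mathbb E\sum_ip_i\mu_i$. Jensen's inequality gives

$$
\lambda\sum_ip_i\mu_i=\sum_ip_i\log\frac{e^{\lambda\mu_i}}{Np_i}+\sum_ip_i\log(Np_i)
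\le\log\Big(\frac1N\sum_ie^{\lambda\mu_i}\Big)+\log\Big(N\sum_ip_i^2\Big).
$$

Taking expectations and applying Jensen's inequality again yields $\lambda G_{\rm sel}\le\lambda^2s^2/2+\log(N/B)$. The choice $\lambda=G_{\rm sel}/s^2$ gives $B\le Ne^{-G_{\rm sel}^2/(2s^2)}$. Now apply (4). ∎

### F.3 Proof of Corollary 3.9

Averaging over the validation batch preserves $\mathbb E\Delta$ and cannot decrease the GSNR. We may thus take $\bar\gamma=\gamma(\theta-\eta\bar g)$. Let $\Delta^\circ$ be (2) computed with $\gamma(\theta-\eta\mathbb E\bar g)$ instead.

Since $\sum_ip_i\|g_i-\bar g\|\le(\sum_ip_i\|g_i\|^2)^{1/2}\le G_{\max}$,

$$
\|\Delta-\Delta^\circ\|\le\eta\Lambda G_{\max}U\,\|\bar g-\mathbb E\bar g\| .
$$

Also, $\bar g-\bar g^{(i)}=p_i(g_i-\bar g^{(i)})$, so Efron–Stein gives $\operatorname{Var}(\bar g)\le4G_{\max}^2/B$. Therefore $\|\Delta-\Delta^\circ\|_{L^2}\le\varepsilon\|\mathbb E\Delta\|/\sqrt B$.

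Choose the minimizing $\kappa,e$ for $\Delta$ in Lemma A.1. Applying that lemma and (4) to $\Delta^\circ$ gives

$$
(1+\mathrm{GSNR})^{-1/2}=\|\kappa\Delta-e\|_{L^2}\ge\|\kappa\Delta^\circ-e\|_{L^2}-\frac\varepsilon{\sqrt B}\ge\frac{(1+r)^{-1/2}-\varepsilon}{\sqrt B}.
$$

Rearranging completes the proof. ∎
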